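\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\CoVaR}{\mathrm{CoVaR}}

\title{\bf Exact and Uniformly Efficient Simulation of CoVaR\\ under Delta-Gamma Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent CoVaR measures systemic risk by a quantile of one loss, given that other losses equal their values-at-risk. This condition has probability zero and lies in the tail. We show that, under delta-gamma models with $d$ risk factors, scenarios can be drawn exactly from the conditional distribution, at a cost that depends on neither the positions nor the confidence levels. For one condition, we construct a sampler whose trials take $O(d)$ operations and succeed with probability at least an absolute constant. For any fixed number $k$ of conditions on portfolios with common principal factors, we construct a sampler whose expected cost, set-up included, is polynomial in $d$ alone. No moment condition or condition number is involved. Both samplers give unbiased estimators of densities and tail probabilities with uniformly bounded relative error. We also prove that the problem is NP-hard when $k$ is unrestricted.
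\end{abstract}

\section{Introduction}

Banks and funds hold overlapping positions, so a large loss at one of them says a great deal about the losses of the others. \cite{AB} turn this observation into the risk measure CoVaR, the $\beta$-quantile of a loss $Y$ given that another loss $X$ equals its value-at-risk (VaR) at level $\alpha$. \cite{GE} condition on $X$ exceeding its VaR instead, and \cite{Huang} considers several institutions in distress at once.

Simulating CoVaR is hard because the conditioning event is never observed, and because even its neighborhoods are rare. \cite{HLH} begin the study of this problem. They give a batching estimator with rate $n^{-1/3}$, where $n$ is the sample size. For delta-gamma models, in which losses are quadratic in normal risk factors, they also give an importance-sampling (IS) inspired estimator aimed at the rate $n^{-1/2}$. It simulates all factors but one, solves a quadratic equation for the last, and weights the roots. \cite{Huang} notes that this method does not cover several conditions, and develops a kernel estimator with a slower rate. \cite{LSH} treat portfolios that must be repriced by nested simulation. \cite{JY} derive an IS distribution from large deviations, as \cite{GHS} do for delta-gamma VaR.

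These guarantees are asymptotic and concern a fixed portfolio. They do not bound the cost over all positions and confidence levels. Moreover, the weights of the IS-inspired estimator often have infinite variance (Remark \ref{rem:ise}). The ideal behind that estimator is to put every scenario on the conditioning event with the correct law, so that no weights are needed. In this paper we show that the ideal can be attained, at a cost that is bounded uniformly over all inputs.

We first treat one condition. For every quadratic loss and every threshold, we give an exact sampler whose trials take $O(d)$ operations and succeed with probability at least an absolute constant (Theorem \ref{thm:one}). A conditional scenario thus costs as much as a bounded number of ordinary ones, and the second loss $Y$ may be arbitrary. The same sampler estimates delta-gamma tail probabilities with relative variance bounded by an absolute constant, whereas the optimality proved by \cite{GHS} is logarithmic. It also covers all Fisher--Bingham distributions on the sphere. For these, the acceptance rate of \cite{KGM} deteriorates with the dimension, and the cost of the Bingham sampler of \cite{GLLR} grows with the concentration.

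We then treat any fixed number $k$ of equalities and inequalities in the model of \cite{HLH}. This covers several distressed institutions, and also extreme values of $\beta$. The conditioning set may now have many components, and the gradients of the conditions may be almost dependent. We show that exact sampling nevertheless takes a number of operations polynomial in $d$ alone (Theorem \ref{thm:many}). The main idea is that every scenario has a unique local scale, a matrix of order $k+1$. Given this matrix, the problem in all $d$ factors is well conditioned, and the matrix itself can be sampled because its order is fixed. We also show that the dependence on $k$ is a real obstacle (Theorem \ref{thm:hard}).

The closest algorithmic results we know are of a different kind. \cite{Barv} decides the feasibility of a fixed number of quadratic equations. \cite{CDS} give approximate counting and sampling for one quadratic inequality, and \cite{Gunluk} approximates the volume of a cube cut by a fixed number of separable, monotone, convex inequalities. The last two algorithms have running times that grow with the encoding length. Several of our tools are known, and we credit them where they are used.

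Section \ref{sec:def} formulates the problem. Sections \ref{sec:one} and \ref{sec:many} develop the two samplers. Section \ref{sec:est} applies them to CoVaR and gives the lower bound, and Section \ref{sec:con} concludes. Three longer proofs are in the appendix.

\section{Problem Definition}\label{sec:def}

Let $Z$ be a standard normal vector in $\R^d$ with density $\varphi$. Consider the losses $X=(X_1,\dots,X_k)$, where
\begin{equation}\label{eq:model}
X_i=c_i+\sum_{j=1}^d(\delta_{ij}Z_j+\gamma_{ij}Z_j^2)
\end{equation}
with arbitrary real coefficients. When $k=1$, every quadratic function of a normal vector takes this form after diagonalization. When $k\ge2$, Equation \eqref{eq:model} says that the portfolios have common principal factors, as \cite{HLH} assume. Remark \ref{rem:ext} relaxes this.

For a smooth map $Q:\R^d\to\R^k$, let $\omega_Q$ be the surface measure on $\{Q=0,\ \operatorname{rank}DQ=k\}$ divided by $\det(DQ\,DQ^\top)^{1/2}$. Where the equations can be solved for the coordinates in a set $B$, with Jacobian matrix $D_BQ$, we have
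\begin{equation}\label{eq:chart}
\omega_Q=\dd z_{B^c}/|\det D_BQ|.
\end{equation}
If $X$ has a density, the coarea formula shows that a version of it is $f_X(x)=\int\varphi\,\dd\omega_{X-x}$, and that the law of $Z$ given $X=x$ is $\varphi\,\omega_{X-x}/f_X(x)$. For $k=1$ this is the law in Theorem 4 of \cite{HLH}. We assume only that it exists.

\begin{assumption}\label{as}
$0<f_X(x)<\infty$.
\end{assumption}

For a loss $Y=Y(Z)$, let $\CoVaR_\beta(x)$ be its $\beta$-quantile under this law. The usual CoVaR is obtained at $x_i=\mathrm{VaR}_{\alpha_i}(X_i)$.

To include inequalities, replace a condition $X_i>x_i$ by $X_i-v_1^2-v_2^2=x_i$, where $(v_1,v_2)$ carries Lebesgue measure. Integrating out $(v_1,v_2)$ gives back the indicator of $\{X_i>x_i\}$, multiplied by $\pi$. Up to a known constant, all our targets therefore have the form
\begin{equation}\label{eq:mu}
\mu=\exp\Big(-\frac12\sum_j\epsilon_jz_j^2\Big)\,\omega_{X-x},\qquad \epsilon_j\in\{0,1\},
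\end{equation}
where $X$ is as in \eqref{eq:model}, and every $j$ with $\epsilon_j=0$ has $\gamma_{ij}\ne0$ for some $i$. Write $|\mu|$ for the total mass.

A \emph{sampler for $\mu$ with envelope $M$} is a random trial that either fails or returns a point, and that returns a point in a set $A$ with probability exactly $\mu(A)/M$. The number $M$ is known. Successful trials are independent draws from $\mu/|\mu|$. Also, $M\cdot I\{\text{success}\}$ is an unbiased estimator of $|\mu|$ with relative variance $M/|\mu|-1$. Our goal is to bound $M/|\mu|$.

\begin{remark}\label{rem:ise}
Let $g^*$ be the minimum of $X$ over the last factor. The weight in the IS-inspired estimator is of exact order $(x-g^*)^{-1/2}$ as $g^*\uparrow x$. Its variance is therefore infinite whenever the density of $g^*$ is bounded away from zero near $x$. This happens for every $x$ if two of the remaining gammas have opposite signs. The inverse-moment hypotheses of Theorems 5--7 in the arXiv version of \cite{HLH} then fail.
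\end{remark}

As is customary in random variate generation \citep{Dev}, we compute with exact real numbers. An operation is an arithmetic operation, a comparison, an exponential, a logarithm, or the draw of a uniform or normal variate. Finding the real roots of a univariate polynomial is charged a cost polynomial in its degree. The letters $c$ and $C$ denote positive constants, which are absolute in Section \ref{sec:one} and depend only on $k$ in Section \ref{sec:many}.

\section{Exact Simulation with One Condition}\label{sec:one}

In this section $\mu$ corresponds to one condition $X=x$, $X>x$ or $X<x$, written in the form \eqref{eq:mu}, and $0<|\mu|<\infty$. We construct the sampler in Section \ref{sec:one1} and bound its envelope in Section \ref{sec:one2}.

\subsection{The Sampler}\label{sec:one1}

Multiplying the weight in \eqref{eq:mu} by $e^{\theta(X-x)}$ does not change $\mu$. This is the twisting of \cite{GHS}; see \cite{AD} for its use in exact conditional sampling. The Lebesgue integral of the twisted weight is a convex function of $\theta$, finite on a nonempty open interval. It tends to infinity at a finite endpoint by Fatou's lemma, and at an infinite endpoint because $X-x$ takes both signs. At its minimizer, the twisted weight is proportional to a normal density under which $X-x$ has mean zero.

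Standardizing the coordinates and rescaling $X-x$, we may therefore assume that $\mu=\varphi\,\omega_q$, where
\[
q(w)=\sum_jq_j(w_j),\quad q_j=\tfrac12\lambda_j(w_j^2-1)+m_jw_j,\quad b_j=(\lambda_j^2+m_j^2)^{1/2},\quad \sum_jb_j^2=1.
\]
Add idle coordinates so that $d\ge3$, and let $b_1\ge b_2$ be the two largest $b_j$. Write $a_j=\partial q/\partial w_j=\lambda_jw_j+m_j$. Then
\begin{equation}\label{eq:id}
2\lambda_jq_j=a_j^2-b_j^2.
\end{equation}

We reach $\{q=0\}$ along a random ellipse. Such ellipses appear in \cite{MAM} and \cite{Kane}, and \cite{BM} sample algebraic manifolds by random sections. The next lemma is a form of Rice's formula.

\begin{lemma}\label{lem:rice}
Let $g$ be the density of $N(\bar w,\Sigma)$, and let $G_1,G_2$ be independent $N(0,\Sigma)$ vectors. Put $w(t)=\bar w+G_1\cos t+G_2\sin t$. The function $q(w(t))$ has at most four simple zeros in $[0,2\pi)$. Choose each with probability $1/4$ and return $w(t)$, and fail otherwise. The returned point has the sub-probability law $\sqrt{\pi/2}\,|\Sigma^{1/2}\nabla q|\,g\,\omega_q$.
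\end{lemma}

\begin{proof}
The function is a trigonometric polynomial of degree two. For each $t$, the pair $(w(t)-\bar w,w'(t))$ is a rotation of $(G_1,G_2)$ and has the same law. Consider the map $(t,w,v)\mapsto(G_1,G_2)$ determined by $w(t)=w$ and $w'(t)=v$, on the set where $q(w)=0$ and $\nabla q(w)\neq0$. Its Jacobian relative to $\dd t\,\omega_q(\dd w)\,\dd v$ is $|\nabla q(w)\cdot v|$, which is nonzero exactly at simple zeros. Apply the area formula. Integration over $t$ gives $2\pi$, and integration over $v$ gives $\sqrt{2/\pi}\,|\Sigma^{1/2}\nabla q|$. Dividing by four proves the claim.
\end{proof}

Rejection alone cannot remove the factor $|\Sigma^{1/2}\nabla q|$, because it may be arbitrarily small. We therefore sort the points of $\{q=0\}$ by a scale $s>0$. Define
\[
\kappa_j=\frac{s^2}{1+s|\lambda_j|},\qquad \psi_s(w)=\sum_j\kappa_ja_j^2,\qquad V_s=\{q=0,\ 1\le\psi_s\le2\},\qquad \chi_s=I_{V_s}\cdot s\,\partial_s\psi_s .
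\]
Since $\psi_s\le s\,\partial_s\psi_s\le2\psi_s$, every point with $q=0$ and $\nabla q\ne0$ satisfies
\begin{equation}\label{eq:part}
0\le\chi_s\le4,\qquad \int_0^\infty\chi_s\,\frac{\dd s}{s}=1.
\end{equation}
Large scales matter only when $q$ is close to an indefinite quadratic in two variables. To describe this case, when $\lambda_1\lambda_2\neq0$ let $u_j=-m_j/\lambda_j$ for $j=1,2$, and
\[
s_*=\min\{|\lambda_1|,|\lambda_2|\}^{-3},\quad p=\frac{e^{-(u_1^2+u_2^2)/2}}{|\lambda_1\lambda_2|^{1/2}},\quad c_*=-\frac{b_1^2}{2\lambda_1}-\frac{b_2^2}{2\lambda_2},\quad \rho=\max\Big\{|c_*|,\Big(\sum_{j>2}b_j^2\Big)^{1/2}\Big\}.
\]
When $\lambda_1\lambda_2=0$, let $s_*=\infty$. For a constant $C_0$, put
\[
\bar E(s)=C_0\left[(1+s)^{-4/3}+I\{s\ge s_*\}\frac{\min\{1,p\}}{s\max\{1,\sqrt{s\rho}\}}\right].
\]
The following lemma supplies a normal proposal for each scale. Its proof is in the appendix.

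\begin{lemma}\label{lem:env}
There is an absolute constant $C_0$ with the following property. For each $s>0$, in $O(d)$ operations we can either certify that $V_s$ is empty, or find a function $H=\sum_j\theta_jq_j-h$, with $h$ constant, such that $\sum_j\theta_j^2b_j^2\le1/16$, $H\ge0$ on $V_s$, and
\[
E(s,H):=\int e^{H-\psi_s/2}\varphi\,\dd w\le\bar E(s).
\]
\end{lemma}

A trial consists of three steps.
\begin{description}
\item[Step 1.] Draw $s$ with density proportional to $\bar E$. This is a mixture of at most three truncated power laws. Find $H$ by Lemma \ref{lem:env}, and fail if $V_s$ is certified empty.
\item[Step 2.] Let $g=e^{H-\psi_s/2}\varphi/E(s,H)$, a normal density with diagonal covariance $\Sigma$. Draw $w$ as in Lemma \ref{lem:rice}.
\item[Step 3.] Return $w$ with probability
\begin{equation}\label{eq:acc}
\frac{\chi_s(w)\,\varphi(w)}{10\,s\,\bar E(s)\sqrt{\pi/2}\,|\Sigma^{1/2}\nabla q(w)|\,g(w)}.
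\end{equation}
\end{description}

\subsection{Uniform Efficiency}\label{sec:one2}

It remains to compare the integral of $\bar E$ with the mass of the target.

\begin{lemma}\label{lem:low}
We have $\int_0^\infty\bar E(s)\,\dd s\le C|\mu|$.
\end{lemma}

\begin{proof}
The integral is at most $C[1+p\log^+(1/(s_*\rho))]$, and the second term is absent if $s_*=\infty$. We bound the two terms separately.

Under $\varphi$, hypercontractivity gives $\E q^4\le81(\E q^2)^2$ \citep[Theorem 5.10]{Janson}. H\"older's inequality then gives $\E|q|\ge(\E q^2)^{1/2}/9$. Since $\E q=0$, the Cauchy--Schwarz inequality shows that each sign of $q$ has probability at least $1/324$. Apply Lemma \ref{lem:rice} with $g=\varphi$. If $q(G_1)>0>q(G_2)$, then $q(w(t))$ has two zeros of odd multiplicity. The multiplicities sum to at most four, so one of these zeros is simple. Also $\E\sup_t|\nabla q(w(t))|\le3$. For any $K>0$, the probability of returning a point with $|\nabla q|\le K$ is thus at least $(324^{-2}-3/K)/4$. It is also at most $\sqrt{\pi/2}\,K|\mu|$. Taking $K$ large gives $|\mu|\ge c$.

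If $s_*\rho>1/100$, the integral of $\bar E$ is bounded, because $\min\{1,p\}\le1$. Suppose that $s_*\rho\le1/100$. Then $\lambda_1\lambda_2<0$, since otherwise $|c_*|\ge|\lambda_1|/2\ge1/(2s_*)$. Put $y_j=\sqrt{|\lambda_j|/2}\,(w_j-u_j)$ for $j=1,2$. By \eqref{eq:id}, the equation $q=0$ becomes $y_1^2-y_2^2=r$, with $r=\pm(c_*+\sum_{j>2}q_j)$. By Chebyshev's inequality, $|r|\le3\rho$ with probability at least $3/4$.

On the square $|y_1|,|y_2|\le s_*^{-1/2}$ we have $|w_j-u_j|\le\sqrt2|\lambda_j|$. Since $|u_j\lambda_j|\le1$, this gives $w_j^2\le u_j^2+5$. Hence $(y_1,y_2)$ has density at least $cp$ on the square. Solve for $y_1$ if $r\ge0$, and for $y_2$ otherwise. Equation \eqref{eq:chart} gives
\[
|\mu|\ge cp\int_0^{s_*^{-1/2}/2}\frac{\dd y}{2\sqrt{y^2+3\rho}}\ge c'p\log\frac1{s_*\rho}.
\]
In particular, $\rho>0$ because $|\mu|<\infty$.
\end{proof}

\begin{theorem}\label{thm:one}
Let $\mu$ correspond to one condition $X=x$, $X>x$ or $X<x$, with $0<|\mu|<\infty$. Steps 1--3 form a sampler for $\mu$ with envelope $M\le C|\mu|$, where $C$ is an absolute constant. A trial takes $O(d)$ operations. The set-up takes $O(d)$ operations and the solution of one monotone rational equation for $\theta$.
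\end{theorem}

\begin{proof}
The $j$th precision of $g$ is $1-\theta_j\lambda_j+\kappa_j\lambda_j^2$. It is positive and at most $\frac54(1+s|\lambda_j|)$. On $V_s$ we therefore have $s^2|\Sigma^{1/2}\nabla q|^2\ge\frac45\psi_s\ge\frac45$. We also have $\varphi\le e\,\bar E(s)\,g$ there. So \eqref{eq:acc} is at most $4e\sqrt{5/4}/(10\sqrt{\pi/2})<1$.

Let $M=10\int\bar E$. By Lemma \ref{lem:rice} and \eqref{eq:part}, the returned point has law $M^{-1}\int\chi_s\varphi\,\omega_q\,\dd s/s=\mu/M$. Lemma \ref{lem:low} bounds $M$. All matrices are diagonal, and Step 2 solves one quartic equation.
\end{proof}

Theorem \ref{thm:one} places no restriction on the threshold. It may be arbitrarily far in the tail, close to an endpoint of the support, or close to a critical value of $X$.

\section{Exact Simulation with Multiple Conditions}\label{sec:many}

Now fix $k$, and let $\mu$ be any finite measure of the form \eqref{eq:mu}. We first turn the normal weight into one more equation. Add a coordinate with $\epsilon_j=1$ that does not occur in $X$, and let $d$ again denote the number of coordinates. Put $\ell=k+1$ and
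\[
Q(z)=\Big(X(z)-x,\ \sum_j\epsilon_jz_j^2\Big)=Q(0)+\sum_j\big(\tfrac12\Gamma_jz_j^2+\Delta_jz_j\big),\qquad \Gamma_j,\Delta_j\in\R^\ell .
\]
Every $\Gamma_j$ is nonzero. The added coordinate is nonzero $\mu$-almost everywhere, so $DQ$ has rank $\ell$ $\mu$-almost everywhere. With $e_\ell$ the last unit vector, the coarea formula gives
\begin{equation}\label{eq:shell}
\mu=\int_0^\infty e^{-r/2}\,\omega_{Q-re_\ell}\,\dd r.
\end{equation}

\subsection{The Local Scale of a Scenario}

For positive definite $\ell\times\ell$ matrices, let $\dist(T,T')$ be the least $t$ with $e^{-t}T\preceq T'\preceq e^tT$. This is a complete metric \citep{Thompson}. Both the metric and the measure $\nu(\dd T)=(\det T)^{-(\ell+1)/2}\dd T$ are invariant under congruences. All balls of radius $t$ therefore have the same measure $v(t)$. It is a constant multiple of $\int_{[-t,t]^\ell}\prod_{i<j}|\sinh((y_i-y_j)/2)|\,\dd y$, so it is finite, positive and locally Lipschitz. We write $T=L^\top L$, with $L$ upper triangular with positive diagonal. In these coordinates the density of $\nu$ is a monomial.

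Let $a_j=\Gamma_jz_j+\Delta_j$ be the columns of $DQ(z)$, and define
\[
G(L,z)=\sum_j\frac{(La_j)(La_j)^\top}{|L\Gamma_j|}.
\]
This matrix compares the gradients of the conditions with their curvatures. The next lemma shows that exactly one $T$ balances them. The contraction argument is like the one \cite{CP} use for Lewis weights.

\begin{lemma}\label{lem:scale}
If $DQ(z)$ has rank $\ell$, there is a positive definite matrix $T(z)$ such that, for every $T=L^\top L$,
\[
\tfrac12\dist(T,T(z))\le\dist(G(L,z),I)\le\tfrac32\dist(T,T(z)).
\]
\end{lemma}

\begin{proof}
Let $\Psi_z(T)=\big(\sum_ja_ja_j^\top/(\Gamma_j^\top T\Gamma_j)^{1/2}\big)^{-1}$. This map preserves order and is homogeneous of degree $1/2$. Hence it contracts the metric by the factor $1/2$, and has a unique fixed point $T(z)$. Since $G(L,z)=L\Psi_z(T)^{-1}L^\top$, we have $\dist(G(L,z),I)=\dist(T,\Psi_z(T))$. The triangle inequality completes the proof.
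\end{proof}

Given $(L,r)$, substitute $z_j=\bar z_j+\tau_ju_j$, where
\[
\bar z_j=-\frac{\Gamma_j^\top T\Delta_j}{\Gamma_j^\top T\Gamma_j},\qquad \tau_j=|L\Gamma_j|^{-1/2}.
\]
Then $L(Q(z)-re_\ell)$ becomes
\begin{equation}\label{eq:F}
F(u)=b+\sum_j\big(\tfrac12g_ju_j^2+h_ju_j\big),\qquad |g_j|=1,\quad g_j\perp h_j,
\end{equation}
where $g_j=\tau_j^2L\Gamma_j$, $h_j=\tau_jL(\Gamma_j\bar z_j+\Delta_j)$ and $b=L(Q(\bar z)-re_\ell)$. Under this substitution,
\begin{equation}\label{eq:jac}
G(L,z)=DF\,DF^\top,\qquad \omega_{Q-re_\ell}=\det L\cdot\prod_j\tau_j\cdot\omega_F.
\end{equation}

\subsection{Simulation at a Given Scale}

Let $U_t=\{u:\dist(DF\,DF^\top,I)\le t\}$. By the orthogonality in \eqref{eq:F}, the trace of $DF\,DF^\top$ is $|u|^2+\sum_j|h_j|^2$. This is at most $e\ell$ on $U_1$. So if $F$ has a zero in $U_1$, then all coefficients of $F$ are at most $3\ell$ in absolute value. The problem is then well conditioned, and can be solved by dynamic programming followed by rejection, in the manner of \cite{Dyer}.

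Let $1/\eta$ be a sufficiently large integer multiple of $d^2$, the multiple depending only on $k$. Let $\hat F$ be $F$ with all coefficients rounded down to multiples of $\eta$.

\begin{lemma}\label{lem:dp}
There is a set $\mathcal A\subset\R^d$ with the following properties.
\begin{enumerate}
\item[(i)] $\mathcal A$ is empty if a coefficient of $F$ exceeds $3\ell$ in absolute value. Otherwise it depends only on $\hat F$, and its volume can be computed in $d^C$ operations.
\item[(ii)] $\vol\mathcal A\le C\,\omega_F(U_3)$.
\item[(iii)] If $\mathcal A$ is empty, then $\omega_F(U_1)=0$. Otherwise $I_{U_1}\omega_F$ has a sampler that takes $d^C$ operations and has envelope $K\vol\mathcal A$, where $K=e^{\ell/2}\binom d\ell\eta^{-\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that the coefficients are bounded by $3\ell$. Divide $[-3\ell,3\ell]^d$ into cubes of side $\eta$. If $\bar u$ is the lower corner of a cube and $|u-\bar u|_\infty\le2\eta$, then for some $C_1$,
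\[
|F(u)-\hat F(\bar u)|\le C_1d\eta,\qquad \|DF\,DF^\top(u)-D\hat F\,D\hat F^\top(\bar u)\|\le C_1d\eta.
\]
Let $\mathcal A$ be the union of the cubes with $|\hat F(\bar u)|\le C_1d\eta$ and $\dist(D\hat F\,D\hat F^\top(\bar u),I)\le3/2$. Then $\mathcal A$ contains every point within $\eta$, in the maximum norm, of a zero of $F$ in $U_1$. Also,
\begin{equation}\label{eq:tube}
\mathcal A\subset U_2\cap\{|F|\le2C_1d\eta\}.
\end{equation}

Apart from a constant, the pair $(\hat F,D\hat F\,D\hat F^\top)(\bar u)$ is a sum of $d$ terms, the $j$th depending only on $\bar u_j$. Each term has $\ell+\ell^2$ entries, which are bounded by $C$ and are multiples of $\eta^4/2$. The partial sums thus take at most $d^C$ values. A forward recursion counts the ways to reach each value. This gives $\vol\mathcal A$, and a backward pass draws a uniform point of $\mathcal A$. So (i) holds.

For (ii), fix $|y|\le2C_1d\eta$ and consider the vector field $-DF^\top(DF\,DF^\top)^{-1}y$. Along its flow, $F$ changes at the constant rate $-y$. The map $u\mapsto DF(u)$ is $1$-Lipschitz in operator norm. Hence on $U_3$ the field and its derivative have norm at most $C|y|$, and its divergence is at most $Cd|y|$ in absolute value. By the choice of $\eta$, a trajectory starting in $U_2$ stays in $U_3$ until time one, and the Jacobian of the flow is at least $1/e$. Therefore $\omega_{F-y}(U_2)\le e\,\omega_F(U_3)$. Integrate over $y$ and use \eqref{eq:tube}.

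For (iii), draw $u'$ uniformly from $\mathcal A$ and draw a uniformly random set $B$ of $\ell$ coordinates. Solve $F(u)=0$ subject to $u_{B^c}=u'_{B^c}$. By B\'ezout's theorem, at most $2^\ell$ solutions have $\det D_BF\ne0$. Choose each with probability $2^{-\ell}$, and keep it only if $u\in U_1$ and $|u-u'|_\infty\le\eta$. All such $u'$ lie in $\mathcal A$. By \eqref{eq:chart}, the kept point has law
\[
\frac{\eta^\ell}{\binom d\ell\vol\mathcal A}\sum_B|\det D_BF|\;I_{U_1}\,\omega_F.
\]
By the Cauchy--Binet formula, the sum is at least $e^{-\ell/2}$ on $U_1$. Return the point with probability $e^{-\ell/2}/\sum_B|\det D_BF|$.
\end{proof}

\subsection{The Sampler and Its Efficiency}

The number of relevant scales is not bounded in terms of $d$, so they cannot be listed. We sample them with the next lemma, which is proved in the appendix. A semialgebraic function has \emph{size} at most $N$ if its graph is given by a Boolean formula of length at most $N$ in sign conditions on real polynomials of degree at most $N$.

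\begin{lemma}\label{lem:semi}
Fix $m$. Let $S\ge0$ be a semialgebraic function on $(0,\infty)\times\R^{m-1}$ of size at most $N$, where $N\geq2$. Suppose that $J=\int e^{-y_1/2}S(y)\,\dd y$ is finite. In $N^{O(1)}$ operations we can either find that $J=0$, or construct a sampler for $e^{-y_1/2}S\,\dd y$ with envelope at most $N^{O(1)}J$. A trial takes $N^{O(1)}$ operations. The exponents depend only on $m$.
\end{lemma}

Let $\mathcal A(L,r)$ be the set in Lemma \ref{lem:dp}, and define
\[
W(L,r)=e^{-r/2}\,\det L\cdot\prod_j\tau_j\cdot\vol\mathcal A(L,r).
\]
A trial has three steps, and it fails if any of them fails.
\begin{description}
\item[Step 1.] Draw $(L,r)$ with the sampler of Lemma \ref{lem:semi} for $W\,\nu(\dd T)\,\dd r$.
\item[Step 2.] Draw $u$ with the sampler of Lemma \ref{lem:dp}, and put $z_j=\bar z_j+\tau_ju_j$.
\item[Step 3.] Return $z$ if $\dist(T,T(z))<1/2$.
\end{description}

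\begin{theorem}\label{thm:many}
For every $k$ there is a constant $C_k$ with the following property. Let $\mu$ be any finite measure of the form \eqref{eq:mu} with $k$ conditions and $d\ge2$. In $d^{C_k}$ operations we can either find that $\mu=0$, or construct a sampler for $\mu$ with envelope $M\le d^{C_k}|\mu|$. A trial takes at most $d^{C_k}$ operations in expectation.
\end{theorem}

\begin{proof}
\emph{Mass.} By Lemma \ref{lem:dp}(ii), Equations \eqref{eq:shell} and \eqref{eq:jac}, and Lemma \ref{lem:scale},
\begin{equation}\label{eq:mass}
\int W\,\nu(\dd T)\,\dd r\le C\int\nu\{T:\dist(G(L,z),I)\le3\}\,\mu(\dd z)\le C\,v(6)\,|\mu|.
\end{equation}
If the left side is zero, then so is $\int\nu\{T:\dist(G(L,z),I)\le1\}\,\mu(\dd z)$, by Lemma \ref{lem:dp}(iii). Lemma \ref{lem:scale} then gives $\mu=0$.

\emph{Set-up.} Each entry of $b$ is a rational function of $(L,r)$ of degree $O(d)$. Each entry of $g_j$ or $h_j$ is a rational function of bounded degree times $|L\Gamma_j|^{-1}$ or $|L\Gamma_j|^{-1/2}$. The set $\mathcal A(L,r)$ is determined by comparing these entries with $O(d^2)$ grid values. It is therefore determined by the signs of $d^C$ polynomials of degree $O(d)$ in $1+\ell(\ell+1)/2$ variables. At most $d^C$ sign patterns occur, and they can be listed in $d^C$ operations \citep{BPR}. We compute $\vol\mathcal A$ for each pattern. Finally, $(\prod_j\tau_j)^{-4}$ is a polynomial of degree $2d$. So Lemma \ref{lem:semi} applies with $N=d^C$. By \eqref{eq:mass}, its envelope $M_0$ is at most $d^C|\mu|$.

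\emph{Exactness.} By Lemma \ref{lem:dp}(iii), \eqref{eq:shell} and \eqref{eq:jac}, the pair $(T,z)$ produced by Steps 1 and 2 has law
\begin{equation}\label{eq:joint}
(M_0K)^{-1}I\{\dist(G(L,z),I)\le1\}\,\nu(\dd T)\,\mu(\dd z).
\end{equation}
By Lemma \ref{lem:scale}, the indicator equals one on the ball of radius $1/2$ about $T(z)$. This ball has measure $v(1/2)$ for every $z$. The returned point therefore has law $\mu/M$, where $M=M_0K/v(1/2)\le d^C|\mu|$.

\emph{Cost of Step 3.} Under \eqref{eq:joint} we have $\dist(T,T(z))\le2$. The $i$th iterate of $\Psi_z$, started at $T$, is thus within $2^{1-i}$ of $T(z)$. It decides the test unless $|\dist(T,T(z))-1/2|\le2^{2-i}$. This event has probability at most $C2^{-i}$, by \eqref{eq:joint}, the bound $|\mu|\le M$, and the Lipschitz property of $v$. So the expected number of iterations is bounded.
\end{proof}

\begin{remark}\label{rem:ext}
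The gamma matrices need only be simultaneously diagonal up to a fixed number of rank-one terms. Replace a term $\pm(a^\top z)^2$ by $\pm v^2$, where $v$ is a new coordinate with $\epsilon=0$, and add the condition $v=a^\top z$. This preserves the form \eqref{eq:mu}.

Theorem \ref{thm:many} also holds for multivariate $t$ risk factors with a fixed integer number $f$ of degrees of freedom. If $d'$ coordinates have $\epsilon_j=1$, the factor $e^{-r/2}$ becomes $(1+r/f)^{-(f+d')/2}$. This factor is semialgebraic, so in the proof of Lemma \ref{lem:semi} the last variable is treated like the others.
\end{remark}

\section{Estimation of CoVaR}\label{sec:est}

Exact scenarios reduce the estimation of CoVaR to that of an ordinary quantile. We state the results for a given threshold vector $x$. Its entries can be computed by numerical inversion \citep{Imhof}, or by bisection with Theorem \ref{thm:one}. An error in $x_i$ amounts to changing the level $\alpha_i$ to $\Pr\{X_i\le x_i\}$.

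\begin{theorem}\label{thm:est}
Fix $k$ and suppose that Assumption \ref{as} holds.
\begin{enumerate}
\item[(i)] Let $Y$ be any measurable function of $Z$. With $n$ evaluations of $Y$, and $nd^{O(1)}$ other operations in expectation, we can compute $\hat Y$ such that, for $0<\varepsilon<\min\{\beta,1-\beta\}$,
\[
\Pr\big\{\CoVaR_{\beta-\varepsilon}(x)\le\hat Y\le\CoVaR_{\beta+\varepsilon}(x)\big\}\ge1-2e^{-2n\varepsilon^2}.
\]
For $k=1$ the expected number of other operations after the set-up is $O(nd)$.
\item[(ii)] Let $Y$ have the form \eqref{eq:model}. For any $y$ and any $\varepsilon,\zeta\in(0,1/2)$, we can estimate $\Pr\{Y>y\mid X=x\}$ within relative error $\varepsilon$, with probability at least $1-\zeta$, in $d^{O(1)}\varepsilon^{-2}\log(1/\zeta)$ expected operations.
\end{enumerate}
The implied constants depend only on $k$. The same statements hold if some conditions are changed to $X_i>x_i$, with Assumption \ref{as} replaced by $0<|\mu|<\infty$.
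\end{theorem}

\begin{proof}
For (i), let $\hat Y$ be the order statistic of rank $\lceil\beta n\rceil$ among the losses from $n$ successful trials. Apply Hoeffding's inequality to the number of losses below $\CoVaR_{\beta-\varepsilon}(x)$ and to the number above $\CoVaR_{\beta+\varepsilon}(x)$. For (ii), the probability is, up to a known constant, a ratio of the masses of two measures \eqref{eq:mu}, with $k+1$ and $k$ conditions. Estimate each by its envelope times its success frequency, and use Theorem \ref{thm:many} and the Chernoff bound.
\end{proof}

Part (ii) handles extreme values of $\beta$. Start from an interval that contains $\CoVaR_\beta(x)$, and bisect it $B$ times by comparing the estimate with $1-\beta$. With probability at least $1-B\zeta$, the final interval meets $[\CoVaR_{\beta_-}(x),\CoVaR_{\beta_+}(x)]$, where $1-\beta_\pm=(1-\beta)/(1\pm\varepsilon)$ and $\varepsilon<\beta$. The cost of a bisection step does not depend on any of the levels.

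Our last result indicates that the exponent $C_k$ has to grow with $k$. Like other hardness results, it concerns rational inputs and bit operations. The exponential time hypothesis (ETH) states that 3-SAT with $n$ variables cannot be solved in time $O(2^{cn})$ for some $c>0$.

\begin{theorem}\label{thm:hard}
Let $X$ and $Y\ge0$ have the form \eqref{eq:model}, with rational coefficients of total length $N$, and let Assumption \ref{as} hold at $x=0$. Approximating $\CoVaR_{0.95}(0)$ within a factor of two is NP-hard when $k$ is unrestricted. Under ETH there is $c>0$ such that, for every sufficiently large fixed $k$, it cannot be done in time $O(N^{ck})$. The same bound holds for randomized algorithms under the randomized form of ETH.
\end{theorem}

The proof is in the appendix.

\section{Conclusions}\label{sec:con}

Under delta-gamma models, conditioning on losses that equal their VaRs can be done exactly, at a cost that does not depend on the positions or the confidence levels. For one condition the cost per scenario is linear in the number of risk factors, which is the best possible order. For any fixed number of conditions it is polynomial.

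The results are theoretical. We have not optimized the constants or analyzed rounding errors, and the exponent $C_k$ given by our proof is large. For $k\ge2$ we need the gamma matrices to be simultaneously diagonal up to bounded rank. Whether Theorem \ref{thm:many} holds for arbitrary gamma matrices remains open.

\appendix

\section{Proof of Lemma \ref{lem:env}}

\begin{proof}
For $i=1,2$, let $R_i=\sum_{j>i}q_j$ and $\rho_i=(\sum_{j>i}b_j^2)^{1/2}$. Expectations are taken under $\varphi$.

\emph{A product bound.} With $P_j=1+\kappa_j\lambda_j^2$, a normal integral gives
\begin{equation}\label{eq:Z}
\E e^{-\kappa_ja_j^2/2}=P_j^{-1/2}\exp\Big(-\frac{\kappa_jm_j^2}{2P_j}\Big)\le(1+\kappa_jb_j^2)^{-1/2}.
\end{equation}
Suppose that $|\theta_j|b_j\le1/4$. Then $\E e^{\theta_jq_j}\le e^{\theta_j^2b_j^2}$. Under the law twisted by $e^{\theta_jq_j}$, the variable $a_j$ is normal with mean $m_j/(1-\theta_j\lambda_j)$ and variance $\lambda_j^2/(1-\theta_j\lambda_j)$. Its second moment is thus at least $b_j^2/2$. Apply the inequality in \eqref{eq:Z} under this law, and use $1+y^2/(1+y)\ge\sqrt{1+y^2}$ with $y=sb_j/2$. This gives
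\begin{equation}\label{eq:Zt}
\E e^{\theta_jq_j-\kappa_ja_j^2/2}\le e^{\theta_j^2b_j^2}(1+s^2b_j^2/4)^{-1/4}.
\end{equation}
The first three elementary symmetric functions of the $b_j^2$ are at least $1$, $\rho_1^2/2$ and $\rho_1^2\rho_2^2/6$. Hence, for $H=\sum_j\theta_jq_j-h$ with $\sum_j\theta_j^2b_j^2\le1/16$,
\begin{equation}\label{eq:prod}
E(s,H)\le Ce^{-h}\big[(1+s)(1+s\rho_1)(1+s\rho_2)\big]^{-1/2}.
\end{equation}
For $s<16$ we take $H=0$. From now on $s\ge16$, so that $\kappa_j\ge s/2$, and $a_j^2\le1/4$ on $V_s$.

\emph{One dominant coordinate.} If $\rho_1>1/2$, put $H_1=0$. Otherwise $b_1^2\ge3/4$, and \eqref{eq:id} gives $2\lambda_1q_1\le-1/2$ on $V_s$. Since $q=0$ there, we get $\sgn(\lambda_1)R_1\ge1/4$ on $V_s$. If $\lambda_1=0$ or $\rho_1=0$, this shows that $V_s$ is empty. Otherwise put
\[
H_1=\frac{\sgn(\lambda_1)R_1-1/4}{8\rho_1}.
\]
In either case $H_1\ge0$ on $V_s$, and its factor $e^{-h}$ is at most $C\rho_1^3$. By \eqref{eq:prod},
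\begin{equation}\label{eq:H1}
E(s,H_1)\le C\rho_1^{5/2}s^{-1}(1+s\rho_2)^{-1/2}.
\end{equation}

\emph{The range $s<s_*$.} If $b_2\le s^{-1/6}$, then $\rho_1\le s^{-1/6}+\rho_2$, and \eqref{eq:H1} is at most $Cs^{-17/12}$. We take $H=H_1$. If $b_2>s^{-1/6}$, then some $j\le2$ has $|\lambda_j|<s^{-1/3}$ and $b_j>s^{-1/6}$. For this $j$,
\[
\frac{\kappa_jm_j^2}{P_j}=\frac{m_j^2}{\kappa_j^{-1}+\lambda_j^2}\ge\frac{s^{1/3}-1}{3}.
\]
By \eqref{eq:Z}, $E(s,0)\le C\exp(-s^{1/3}/6)$, and we take $H=0$. Both bounds are $O(s^{-4/3})$.

\emph{The range $s\ge s_*$.} For $j=1,2$ we have $s|\lambda_j|\ge1$, so $a_j^2/(2|\lambda_j|)\le2/s$ on $V_s$. By \eqref{eq:id}, $|R_2+c_*|\le4/s$ on $V_s$. If $|c_*|\le\max\{\rho_2,8/s\}$, put $H_2=0$, and note that $1+s\rho\le9(1+s\rho_2)$. Otherwise $-\sgn(c_*)R_2\ge|c_*|/2$ on $V_s$. If $\rho_2=0$, this shows that $V_s$ is empty. If $\rho_2>0$, put
\[
H_2=\frac{-\sgn(c_*)R_2-|c_*|/2}{8\rho_2},
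\]
whose factor $e^{-h}$ is at most $C(\rho_2/\rho)^{1/2}$. In either case $H_2\ge0$ on $V_s$, and its factor satisfies
\[
e^{-h}(1+s\rho_2)^{-1/2}\le C(1+s\rho)^{-1/2}.
\]
Each of $H_1$ and $H_2$ has $\sum_j\theta_j^2b_j^2\le1/64$, so their sum is admissible. As in \eqref{eq:H1},
\[
E(s,H_1+H_2)\le Cs^{-1}(1+s\rho)^{-1/2}.
\]
For $j=1,2$, the middle expression in \eqref{eq:Z} equals $P_j^{-1/2}\exp(-u_j^2/2+u_j^2/(2P_j))$. Here $P_j\ge s|\lambda_j|$ and $u_j^2/P_j\le1/(s|\lambda_j|^3)\le1$. These two factors therefore have product at most $ep/s$. Using \eqref{eq:Zt} for the other coordinates, we obtain
\[
E(s,H_2)\le Cp\,s^{-1}(1+s\rho)^{-1/2}.
\]
Take $H=H_2$ if $p\le1$, and $H=H_1+H_2$ otherwise.
\end{proof}

\section{Proof of Lemma \ref{lem:semi}}

\begin{proof}
Call a semialgebraic set or function \emph{simple} if its size is $N^{O(1)}$, and write $\asymp$ for equality within a factor $N^{O(1)}$. We use two standard facts \citep[Chapters 11 and 14]{BPR}. First, a formula with a bounded number of variables, built from $N^{O(1)}$ simple sets, defines a simple set. Second, a family of $N^{O(1)}$ simple sets in bounded dimension has a cylindrical decomposition into $N^{O(1)}$ simple cells. Both descriptions can be computed in $N^{O(1)}$ operations. A simple function can be evaluated by univariate root finding. We ignore null sets throughout.

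\emph{Step 1: approximation by powers.} This step is a coarse form of the preparation theorem \citep{Par,LR}; see \cite{BN} for versions with polynomial complexity. Write a point as $(u,y)$, with $y$ the last coordinate. Suppose that we are given a bounded number of positive simple functions on a simple set $A$. We claim that $A$ can be split into $N^{O(1)}$ simple \emph{bands}
\[
\{(u,y):u\in U,\ y=c(u)\pm s,\ s_-(u)<s<s_+(u)\},\qquad 0\le s_-<s_+\le\infty,
\]
with one sign per band, such that each given function $F$ satisfies
\begin{equation}\label{eq:prep}
F\le F^*(u)\,s^\sigma\le N^{O(1)}F
\end{equation}
on each band. Here $c$, $s_\pm$ and $F^*$ are simple, and $\sigma$ is a rational number with numerator and denominator bounded by $N^{O(1)}$.

The graph of $F$ has empty interior. So the product $\sum_ip_i(u,y)t^i$ of the nonzero polynomials in its description vanishes at $t=F(u,y)$. Let $D=N^{O(1)}$ bound the degrees of these products. In a vanishing sum of $D+1$ terms, the two largest in absolute value differ by a factor of at most $D$. After splitting $A$, we may thus assume that $F\asymp|p_i/p_j|^{1/(j-i)}$ for a fixed pair $i<j$.

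Fix $u$ outside a null set. Let $\Xi$ consist of $0$ and the complex roots of all the nonzero polynomials $p_i(u,\cdot)$. Cut the $y$-axis at the real parts $c$ of the points of $\Xi$, at the midpoints between them, and at the points
\[
c\pm(1+1/D)^l\,|\xi-c|,\qquad \xi\in\Xi,\quad l\in\mathbb Z,\quad |l|\le D^2.
\]
On a resulting interval, let $c$ be the nearest real part and $s=|y-c|$. Then $|y-\xi|\ge s$ for all $\xi\in\Xi$, so $\log|y-\xi|$ is a $1$-Lipschitz function of $\log s$. For each $\xi$, one of three things holds on the interval: $s\le|\xi-c|/(2D)$, or $s\ge2D|\xi-c|$, or $s$ varies by a factor of at most $1+1/D$. In every case $|y-\xi|$ is within a factor $1+O(1/D)$ of a constant or of $s$. Multiplying at most $D$ such factors shows that each nonzero $|p_i|$ is within a constant factor of a monomial in $s$.

The cut points form a simple set, so a cylindrical decomposition produces the bands. Split their bases according to the least candidate $\sigma$ for which $Fs^{-\sigma}$ varies by at most the permitted factor along the fiber. Let $F^*$ be its supremum on the fiber. This proves the claim.

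\emph{Step 2: integrating one variable.} Call $w=I_AF\prod_{i=1}^p\log G_i$ a \emph{term} if $A$, $F>0$ and $G_i\ge e$ are simple and $p\le m$. Suppose that $\int w\,\dd y<\infty$ for almost every $u$. Apply Step 1 to $F$ and the $G_i$. On a band,
\[
w\,\dd y\asymp F^*s^{\sigma+1}\prod_i\Lambda_i(s)\,\frac{\dd s}s,\qquad \Lambda_i(s)=\log(G_i^*s^{\sigma_i})\ge1.
\]
We find a term $\bar w(u)$, with at most $p+1$ logarithms, and a probability density $\varrho(y|u)$, such that on this band
\begin{equation}\label{eq:elim}
w\le\bar w\varrho\qquad\text{and}\qquad\bar w\le N^{O(1)}\int w\,\dd y.
\end{equation}

Suppose that $\sigma\ne-1$, so that $|\sigma+1|\asymp1$. Let $s_0$ be the endpoint at which $s^{\sigma+1}$ is larger. Integrability forces $0<s_0<\infty$. Put $t=|\log(s/s_0)|$. The ratio $\Lambda_i(s)/\Lambda_i(s_0)$ and its inverse are at most $1+|\sigma_i|t$. Let $\varrho$ make $t$ a truncated exponential variable with rate $|\sigma+1|/2$. Since $\min\{1,\log(s_+/s_-)\}\asymp1-s_-/s_+$, both parts of \eqref{eq:elim} hold with
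\[
\bar w=N^{O(1)}F^*s_0^{\sigma+1}\Big(1-\frac{s_-}{s_+}\Big)\prod_i\Lambda_i(s_0).
\]

Suppose that $\sigma=-1$. Integrability forces $0<s_-<s_+<\infty$. Put $s_0=\sqrt{s_-s_+}$. Each $\Lambda_i$ is a positive affine function of $\log s$. It is therefore at most $2\Lambda_i(s_0)$ everywhere, and at least $\Lambda_i(s_0)/2$ on the middle half of the range of $\log s$. Let $\varrho$ make $\log s$ uniform. Since $\log t\asymp(1-1/t)\log(et)$ for $t>1$, we may take
\[
\bar w=N^{O(1)}F^*\Big(1-\frac{s_-}{s_+}\Big)\log\Big(\frac{es_+}{s_-}\Big)\prod_i\Lambda_i(s_0).
\]

Starting from $S$, apply this step to $y_m,\dots,y_2$ in turn, treating each new term separately. We are left with $N^{O(1)}$ terms in $y_1$.

\emph{Step 3: the last variable.} Apply Step 1 once more. The bands are now intervals $y_1=c\pm s$. Choose an integer $K'=N^{O(1)}$ such that the logarithmic derivative of $s^\sigma\prod_i\Lambda_i$ is at most $1/4$ in absolute value for $s>K'$. Cut each band at $s=1,\dots,K'$. On a piece with $s<K'$, the factor $e^{-y_1/2}$ varies by a bounded factor, and Step 2 applies. On the piece with $s>K'$, the weighted function decays in $y_1$ at a rate between $1/4$ and $3/4$. There we use a truncated exponential density with rate $1/4$, starting at the left endpoint. In both cases \eqref{eq:elim} holds for the weighted term, with a constant $\bar w$.

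Multiply each of these constants by its chain of conditional densities, and add the results. This gives a function $\bar S\ge e^{-y_1/2}S$ whose integral $M_0$ is known and is at most $N^{O(1)}J$. If $M_0=0$, then $J=0$. Otherwise $\bar S/M_0$ is a mixture of $N^{O(1)}$ densities, each of which can be evaluated and sampled one coordinate at a time. Draw from this mixture, and accept with probability $e^{-y_1/2}S/\bar S$.
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}

\begin{proof}
Take a Subset Sum instance with $n$ positive integers of total $K$ and target $t\le K$. Split the integers into $r$ groups of almost equal size. List the subset sums of group $i$, divided by $K$, as $a_{i1},a_{i2},\ldots\in[0,1]$. For variables $z_{ij}$ and $y_i$, let $q$ be the vector of the $k=3r+1$ functions
\[
q_{ip}=\sum_ja_{ij}^pz_{ij}^2-y_i^p\quad(1\le i\le r,\ p=0,1,2),\qquad q_*=\sum_iy_i-t/K,
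\]
where zeroth powers equal one. Let $U$ consist of $k$ further normal factors, and let $d$ be the total number of factors. Put $X=q+\tau U$ and $Y=|U|^2$, with $0<\tau<1$ chosen below. These losses have the form \eqref{eq:model}. Given $X=0$, the pair $(z,y)$ has density proportional to $\varphi\,e^{-|q|^2/(2\tau^2)}$, and $Y=|q|^2/\tau^2$. In particular, Assumption \ref{as} holds.

Let $\eta=(10rK)^{-2}$, and suppose that $|q|_\infty<\eta$ at some point. Then $\sum_jz_{ij}^2\ge1/2$ and $|y_i|\le2$. Moreover,
\[
\sum_j(a_{ij}-y_i)^2z_{ij}^2=q_{i2}-2y_iq_{i1}+y_i^2q_{i0}\le9\eta.
\]
So each $y_i$ is within $\sqrt{18\eta}$ of some $a_{ij}$. These $a_{ij}$ have a sum within $r\sqrt{18\eta}+\eta<1/K$ of $t/K$, and hence solve the instance. If there is no solution, it follows that $\CoVaR_{0.95}(0)\ge\eta^2/\tau^2$.

If there is a solution, then $q$ has a zero with all coordinates in $[0,1]$. We have $|q|_\infty\le\tau$ on a cube about it with side of order $\tau/d$. Hence $\int\varphi\,e^{-|q|^2/(2\tau^2)}\ge e^{-A}$, where $A=O(d\log(d/\tau))$. It follows that $\Pr\{Y>s\mid X=0\}\le e^{A-s/2}$, and so $\CoVaR_{0.95}(0)\le2A+6$.

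Take $\tau=\eta/(C'dK)$, with $C'$ a large absolute integer. Then $\eta^2/\tau^2>4(2A+6)$, so an approximation within a factor of two decides the instance. With $r=n$ this is a polynomial reduction, which proves NP-hardness.

By the sparsification lemma \citep{IPZ} and the standard reduction from 3-SAT, ETH excludes time $O(2^{c_0n})$ for Subset Sum with $n$ integers of $O(n)$ bits, for some $c_0>0$. For fixed $r$ our input has length $N=2^{n/r}n^{O(1)}$. Time $O(N^{ck})$ would then be $2^{4cn}n^{O(1)}$, which is impossible for $c<c_0/4$. Other values of $k$ are covered by adding one or two conditions on unused factors and decreasing $c$.
\end{proof}

\end{document}
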